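# Limits of the Polyhedral Results on the Steiner Connectivity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Borndörfer, Neumann, and Pfetsch extended the Steiner partition inequalities and the directed cut formulation from Steiner trees to the Steiner connectivity problem. They list four properties that together make a Steiner partition inequality facet defining; three of these are not necessary. We show that dropping any one of the three makes it NP-complete to recognize the facets. This holds even if all their necessary conditions are satisfied and the face is known to be a facet or a ridge. Hence, unless NP = coNP, these facets have no good characterization. Each of our three reductions is complemented by a polynomially solvable case.

For the strengthened directed cut formulation, we prove that the worst-case ratio between the LP bounds for two root nodes is exactly 4/3. We also construct instances with $n$ terminals on which this formulation gives $2-2/n$ times the bound of all Steiner partition inequalities.

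## 1 Introduction

An instance of the *Steiner connectivity problem* (SCP) consists of an undirected graph $G=(V,E)$, terminals $T\subseteq V$, and a family $\mathcal P$ of simple paths with costs $c\in\mathbb R_+^{\mathcal P}$. A *solution* is a subfamily whose union connects all terminals, and one asks for a solution of least cost. If every path is a single edge, this is the Steiner tree problem (STP). The convex hull of the incidence vectors of the solutions is denoted by $P_{\rm SCP}$.

Borndörfer, Neumann, and Pfetsch [3] introduced the SCP as a model for connectivity in line planning. Their polyhedral study centers on one family of inequalities. Partition $V$ into *classes* $V_1,\dots,V_k$, each containing a terminal, and let $a_p+1$ be the number of classes that the path $p$ meets. Then the *Steiner partition inequality*

$$\sum_{p\in\mathcal P}a_px_p\ge k-1 \tag{1}$$

is valid for $P_{\rm SCP}$. They give sufficient conditions and, separately, necessary conditions for (1) to define a facet. They also construct a directed formulation that implies all inequalities (1), and they observe that its LP bound depends on the root.

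One may ask how far these results can be sharpened. For the STP, Grötschel and Monma [6] characterized the facet defining inequalities (1) by simple connectivity conditions. Our main result is that nothing of this kind exists for the SCP unless NP = coNP, already for paths with two edges. In fact, each of the three sufficient conditions of [3] that are not necessary stands between a simple criterion and an NP-complete problem.

Facet recognition is known to be hard in other settings. Papadimitriou and Yannakakis [11] treat arbitrary inequalities, where validity is part of the difficulty. The closest result that we know is by Naumann, Irmai, Zhao, and Andres [10], who prove NP-hardness for the cut inequalities of lifted multicut polytopes. The NP-completeness of finding spanning trees in hypergraphs, see Andersen and Fleischner [2], shows that it is hard to decide whether the face of (1) is empty. In our instances the face is nonempty and has codimension at most two.

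Concerning the directed formulation, the bound of the bidirected cut relaxation of the STP does not depend on the root, see Goemans and Myung [4]. We determine exactly what remains of this for the SCP: changing the root can raise the bound by a factor of 4/3, and even using all roots simultaneously cannot raise it by more. On the other hand, the directed formulation can almost double the bound obtained from all inequalities (1).

Section 2 contains the results on facets, and Section 3 those on the directed formulation.

## 2 Steiner Partition Facets & Complexity

As in [3], we assume in this section that $P_{\rm SCP}$ is full dimensional, i.e., that $\mathcal P\setminus\{p\}$ is a solution for every $p$. We also assume $k\ge3$. A path is *inner* if $a_p=0$ and *crossing* otherwise. Its *trace* on a class is the set of its nodes in that class.

By [3, Proposition 4.5], inequality (1) defines a facet if the following properties hold.

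- **(P1)** Each class is connected by its inner paths.
- **(P2)** If two terminals of a class are connected by inner paths, they remain so after any one inner path is deleted.
- **(P3)** $a_p\le1$ for all $p$.
- **(P4)** For each $i$, the paths avoiding $V_i$ connect the other classes, when each class is shrunk to a node.

Property (P4) is also necessary. Thus, given (P1)–(P3), it is an exact criterion. All four necessary conditions of [3, Proposition 4.6] are implied by the following statement.

- **(N)** Property (P4) holds, and every $G[V_i]$ is connected. The terminals of $V_i$ are connected by inner paths. They are also connected by the traces of all paths on $V_i$, even after any one trace is deleted.

**Theorem 2.1.** *Deciding whether (1) defines a facet of $P_{\rm SCP}$ is NP-complete in each of the following cases.*

1. *(P2), (P3), (P4) hold, and all paths have at most two edges.*
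2. *(P1), (P3), (P4) hold, and $T=V$.*
3. *(P1), (P2), (P4) hold, $T=V$, all classes are single nodes, and all paths have at most three edges.*

*In each case, the problem remains NP-hard on instances that satisfy (N) and for which (1) defines a face of dimension at least $|\mathcal P|-2$.*

**Corollary 2.2.** *Unless NP = coNP, the facet defining inequalities (1) cannot be characterized by conditions whose violation has a polynomially checkable certificate.*

Membership in NP is immediate. Call a solution *tight* if it satisfies (1) with equality; then $|\mathcal P|$ affinely independent tight solutions certify a facet.

For the hardness proofs, write $b(X)=\sum_{p\in X}b_p$ and consider the linear space

$$L:=\{b\in\mathbb R^{\mathcal P}\mid b(X)\text{ has the same value for all tight solutions }X\}.$$

It contains the vector $a$. If tight solutions exist, the face has dimension $|\mathcal P|-\dim L$.

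In all constructions, $G$ is the union of the paths. If only the node set of a path is specified, the order of the nodes is arbitrary.

### 2.1 A Satisfiability Problem

Cases 1 and 3 need formulas with many known satisfying assignments, in which the difficulty is confined to one clause.

**Lemma 2.3.** *Given a CNF formula $\Phi$ and a clause $C^*$, it is NP-hard to decide whether some satisfying assignment makes two literals of $C^*$ true. This holds under the following restrictions.*

- **(F1)** *Every clause has at least two literals and contains no variable twice. Every literal occurs once or twice.*
- **(F2)** *For each clause $C\ne C^*$, some satisfying assignment makes all literals of $C$ true.*
- **(F3)** *Each literal of $C^*$ is true in some satisfying assignment.*

*Proof.* Start with a 3-SAT formula and apply a variant of the implication cycle of Tovey [13]. For a variable $x$ with $g$ occurrences, introduce variables $x_i,x_i'$ and clauses

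$$x_i\vee x_i',\qquad \neg x_i'\vee\neg x_{i+1}\qquad(i=1,\dots,g),$$

with indices modulo $g$. These clauses force all $x_i$ to be equal and $x_i'=\neg x_i$. Replace the $i$th occurrence of $x$ by $x_i$ if it is positive, and by $x_i'$ otherwise.

The resulting formula $\Psi$ is satisfiable if and only if the original one is. It consists of clauses $C_1,\dots,C_m$ with only positive literals and clauses $D_1,\dots,D_n$ with only negative literals. Every literal occurs once or twice.

Introduce variables $u_0,\dots,u_m$, $w_0,\dots,w_n$, and $z$. Let $\Phi$ consist of the clauses

$$
\begin{array}{lll}
C_j\vee\neg u_j, & \neg u_{j-1}\vee u_j & (j=1,\dots,m),\\
D_j\vee\neg w_j, & \neg w_{j-1}\vee w_j & (j=1,\dots,n),\\
\neg z\vee\neg u_0, & \neg z\vee\neg w_0, & C^*:=u_0\vee w_0\vee z.
\end{array}
$$

Then (F1) holds.

For $j=-1,0,\dots,m$, define an assignment $\sigma_j$ as follows. All variables of $\Psi$ are true and all $w_i$ are false. The variable $u_i$ is true if and only if $i>j$, and $z$ is true if and only if $j\ge0$. Each $\sigma_j$ satisfies $\Phi$. Moreover:

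- $\sigma_m$ makes all literals of $C_j\vee\neg u_j$ true, as well as the literal $z$ of $C^*$.
- $\sigma_{j-1}$ makes both literals of $\neg u_{j-1}\vee u_j$ true.
- $\sigma_{-1}$ makes both literals of $\neg z\vee\neg w_0$ true, as well as the literal $u_0$ of $C^*$.

The symmetric assignments, in which all variables of $\Psi$ are false, give the rest of (F2) and (F3).

If a satisfying assignment makes two literals of $C^*$ true, these are $u_0$ and $w_0$. Then all $u_j$ and $w_j$ are true, so $\Psi$ is satisfied. Conversely, a satisfying assignment of $\Psi$ extends to such an assignment, with $z$ false. ∎

### 2.2 Three Reductions

*Proof of Theorem 2.1, case 1.* Take $\Phi$ and $C^*$ as in Lemma 2.3. The terminals are two *hubs* $h_1,h_2$, a node $t_x$ for each variable, and a node $t_C$ for each clause. For each literal $\lambda$ there is a nonterminal node $v_\lambda$. The classes are

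$$\{h_1\},\qquad \{h_2\},\qquad \{t_x,v_x,v_{\neg x}\},\qquad \{t_C\}.$$

There are *literal paths* $(h_i,t_x,v_\lambda)$ for $i=1,2$ and $\lambda\in\{x,\neg x\}$, and *clause edges* $(t_C,v_\lambda)$ for $\lambda\in C$.

All coefficients $a_p$ equal one. Each class contains one terminal and induces a connected graph. Each literal node is joined to both hubs, and each clause is joined to at least two variable classes. This gives full dimensionality, (P2)–(P4), and (N).

Every path contains exactly one of the $k-2$ terminals that are not hubs. In a tight solution, one of these terminals therefore lies on two paths, and each of the others on one.

A *skeleton* is obtained from a satisfying assignment as follows. For each variable, take a path to its true literal, from either hub. For each clause, take one edge to a true literal. These $k-2$ paths connect every terminal to a hub. Adding any path that links the two hubs produces a tight solution.

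Let $b\in L$. Consider a skeleton that uses only $h_1$. Any literal path through $h_2$ completes it, so these paths have a common coefficient in $b$. The same holds for $h_1$. A skeleton that uses both hubs can be completed by a literal path through either hub, so the two coefficients agree. After subtracting a multiple of $a$, we may assume that $b$ vanishes on all literal paths.

Suppose that a satisfying assignment makes two literals $\lambda,\lambda'$ of a clause $C$ true. Choose a skeleton that contains $(t_C,v_{\lambda'})$ and attaches the variables of $\lambda$ and $\lambda'$ to different hubs. It can be completed by $(t_C,v_\lambda)$, and also by a literal path. Hence $b$ vanishes on $(t_C,v_\lambda)$. By (F2), $b$ is supported on the edges at $t_{C^*}$.

By (F3), each of these edges is the only edge at $t_{C^*}$ in some tight solution, so their coefficients are equal. If $d$ is their incidence vector, we have shown that

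$$L\subseteq\operatorname{span}\{a,d\}.$$

The face is thus a facet or a ridge. It is a facet if and only if some tight solution has two edges at $t_{C^*}$.

If a satisfying assignment makes two literals of $C^*$ true, such a solution was constructed above. Conversely, take such a solution. It contains one literal path for each variable, which defines an assignment. All clause nodes other than $t_{C^*}$ are leaves. The connection between the hubs must therefore pass through $t_{C^*}$, and both edges at $t_{C^*}$ lead to true literals. The node of a false literal is then adjacent only to leaves, so it is not connected to a hub. Consequently, every clause edge of the solution leads to a true literal, and the assignment satisfies $\Phi$. ∎

*Proof of Theorem 2.1, case 2.* Consider a set covering instance with ground set $U$, a family $\mathcal M$ of distinct nonempty proper subsets whose union is $U$, and a bound $K$ with $2\le K\le|\mathcal M|$. The nodes, all of them terminals, form the $k=K+1$ classes

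$$\{h\}\cup U,\qquad\{t_1\},\ \dots,\ \{t_K\}.$$

There is one inner path $q$ through $\{h\}\cup U$. The crossing paths are the edges $(t_j,t_{j+1})$ for $j<K$ and, for each $j$ and each $M\in\mathcal M$, a path through $\{t_j,h\}\cup M$.

The crossing paths are the edges of a 2-connected multigraph $H$ on the classes. The large class is connected by $q$, and also by the traces $\{h\}\cup M$. This gives full dimensionality, (P1), (P3), (P4), and (N).

The crossing paths of a tight solution form a spanning tree of $H$. Conversely, every spanning tree together with $q$ is a tight solution. Any two edges of $H$ lie on a common cycle, so some two spanning trees differ in exactly these edges. Each $b\in L$ is therefore constant on the crossing paths, and $\dim L\le2$. The face is a facet if and only if some tight solution avoids $q$.

A spanning tree contains at most one edge between $t_j$ and the large class. Hence a tight solution without $q$ yields a cover of $U$ by at most $K$ sets. Conversely, let $M_1,\dots,M_K$ cover $U$, with repetitions allowed. The $K$ paths through $\{t_j,h\}\cup M_j$ then form a tight solution without $q$. ∎

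*Proof of Theorem 2.1, case 3.* Take again $\Phi$ and $C^*$ as in Lemma 2.3. The nodes are two hubs $h_1,h_2$, a node $t_C$ for each clause, and a *conflict node* for each pair of occurrences of complementary literals. Every node is a terminal and forms its own class.

We define two kinds of *blocks*:

- Each conflict node is a singleton block.
- Each occurrence of a literal in a clause $C$ gives the block consisting of $t_C$ and the one or two conflict nodes of this occurrence.

For each block $B$ and each hub $h_i$, there is a path through $B\cup\{h_i\}$. It has $a_p=|B|\le3$ edges.

Properties (P1) and (P2) are trivial. If a hub is deleted, all other nodes are joined to the remaining hub. Suppose that another node is deleted, together with its paths. By (F1), each remaining clause node still lies in a block, and the remaining singleton blocks join the hubs. This proves (P4) and (N). Since each block has two paths, $P_{\rm SCP}$ is full dimensional.

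The left hand side of (1) counts how often the $k-2$ nodes other than the hubs are covered. A family of paths is therefore a tight solution if and only if one of these nodes is covered twice, from different hubs, and each of the others once.

A *skeleton* is now obtained from a satisfying assignment by choosing the block of one true occurrence in each clause, and the singletons of all conflict nodes left uncovered. These blocks are disjoint. Each of them may be attached to either hub. Adding the singleton path of any conflict node, from the hub to which that node is not yet attached, gives a tight solution.

Let $b\in L$. As in case 1, skeletons using only one hub show that the singleton paths at the other hub have a common coefficient. There are more than two conflict nodes, so some skeleton attaches two of them to different hubs. Hence the two coefficients agree. After subtracting a multiple of $a$, we may assume that $b$ vanishes on all singleton paths.

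Suppose that a satisfying assignment makes two literals $\lambda,\lambda'$ of $C$ true. Let $p$ be either path of the occurrence of $\lambda$ in $C$. Choose a skeleton $X$ that uses the occurrence of $\lambda'$ in $C$, attached to the hub not on $p$. Since $\lambda$ is true, $X$ covers the conflict nodes of $p$ by singletons. Replacing these singletons by $p$ gives a tight solution of value $b(X)+b_p$. Completing $X$ by a singleton gives one of value $b(X)$. Thus $b_p=0$.

By (F2) and (F3), we obtain again $L\subseteq\operatorname{span}\{a,d\}$, where $d$ is the incidence vector of the paths through $t_{C^*}$. The face is a facet if and only if some tight solution covers $t_{C^*}$ twice.

We have just constructed such a solution from a satisfying assignment with two true literals in $C^*$. Conversely, such a solution covers every conflict node exactly once. Its occurrences are therefore pairwise consistent, and its two paths through $t_{C^*}$ belong to different occurrences. Since all clause nodes are covered, the chosen literals extend to a satisfying assignment with two true literals in $C^*$. ∎

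### 2.3 Polynomially Solvable Cases

The path length in case 1 is smallest possible, because paths with one edge are covered by [6]. The next two propositions show that, unless P = NP, case 2 needs a long inner path and case 3 needs coefficients of size three.

Let $q$ be an inner path in $V_i$. A *bypass* for $q$ is a nonempty set $Y$ of crossing paths that join $V_i$ to pairwise different classes and have the following property. In the hypergraph on $V_i$ formed by the traces of $Y$ and the inner paths other than $q$, one component contains all these traces and all terminals of $V_i$.

**Proposition 2.4.** *Assume (P1) and (P3). Then (1) defines a facet if and only if (P4) holds and every inner path has a bypass. This can be tested in polynomial time if the length of the inner paths is bounded by a constant.*

*Proof.* Since (P4) is necessary, assume that it holds. The crossing paths then form a 2-connected multigraph on the classes. Each of its spanning trees, together with all inner paths, is a tight solution. As in case 2, every $b\in L$ is constant on the crossing paths. Adding an inner path preserves tightness. It follows that (1) defines a facet if and only if each inner path $q$ is avoided by some tight solution.

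Let $q$ lie in $V_i$, and take a tight solution without $q$. Its crossing paths form a spanning tree. Each branch of this tree at $V_i$ contains a terminal and is attached to $V_i$ by a single path. Hence the tree edges at $V_i$ form a bypass.

Conversely, by (P4), a bypass extends to a spanning tree by paths that avoid $V_i$. Adding all inner paths except $q$ gives a tight solution.

If $q$ has $\ell$ edges, the other inner paths split $V_i$ into at most $\ell+1$ components. A minimal bypass therefore has at most $\ell$ members, and it can be found by enumeration. ∎

The next proof uses two known algorithms.

- Given weighted pairs of vectors over $\mathbb F_2$, one can find in polynomial time a minimum weight basis of the space that is a union of pairs, or decide that none exists (Iwata and Kobayashi [7]).
- The dimension of a 0/1-polytope can be computed in polynomial time from a linear optimization oracle (Grötschel, Lovász, and Schrijver [5]).

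The encoding of triples by pairs of vectors goes back to Lovász [9].

**Proposition 2.5.** *Assume $T=V$, (P1), (P2), and $a_p\le2$ for all $p$. Then one can decide in polynomial time whether (1) defines a facet.*

*Proof.* Let $R$ be the convex hull of the incidence vectors of all sets $Y$ of crossing paths that connect the classes and satisfy $a(Y)=k-1$. The crossing paths of a tight solution form such a set. Conversely, each such $Y$ gives a tight solution with all inner paths, and also with all but any one of them. Hence (1) defines a facet if and only if $R$ is nonempty and has codimension one in the space of the crossing paths. It suffices to optimize over $R$.

Represent a path meeting $V_i,V_j$ by the vector $e_i+e_j\in\mathbb F_2^k$. Represent a path meeting $V_i,V_j,V_l$ by the pair $e_i+e_j,\ e_j+e_l$. The sets $Y$ are those whose vectors form a basis of the subspace of even weight vectors.

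For $m\in\{0,\dots,k-1\}$, enlarge this subspace by $m$ new unit vectors $f_1,\dots,f_m$. Replace each single vector $v$ by the $m$ pairs $(v,f_1),\dots,(v,f_m)$, each with the weight of its path. The bases that are unions of pairs yield exactly the sets $Y$ containing $m$ paths with $a_p=1$. Solving this problem for every $m$ optimizes over $R$. ∎

For a fixed number of classes, enumeration is essentially the best method.

**Proposition 2.6.** *Let $N=|V|+|\mathcal P|$. Whether (1) defines a facet can be decided in time $N^{k+O(1)}$. Under the Strong Exponential Time Hypothesis, it cannot be decided in time $O(N^{k-1-\varepsilon})$ for any fixed $k\ge4$ and $\varepsilon>0$.*

*Proof.* Enumerate the sets $Y$ of crossing paths with $a(Y)=k-1$; each has at most $k-1$ members. For each $Y$, list the solutions that consist of $Y$ and all, or all but one, of the inner paths. Supersets of solutions are solutions, so this list spans the affine hull of the face.

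The lower bound follows from case 2 of Theorem 2.1, applied to the closed neighborhoods of a graph with $n$ nodes. This gives $k=K+1$ and $N=O(Kn)$. Under the hypothesis, the existence of a dominating set of fixed size $K\ge3$ cannot be decided in time $O(n^{K-\varepsilon})$, see Pătraşcu and Williams [12]. ∎

## 3 Strength of the Directed Formulation

We use the strengthened directed cut formulation in its contracted form. Let $\mathcal P(t)$ be the set of paths containing $t$. For a root $r\in T$, consider the digraph on $\{r\}\cup\mathcal P$ with arcs $(r,p)$ for $p\in\mathcal P(r)$, and arcs $(q,p)$ for all distinct paths $q,p$ with a common node.

Let $Q_r$ be the set of all $x\in[0,1]^{\mathcal P}$ for which there are arc values $y\ge0$ with

$$y(\delta^-(W))\ge1\qquad\text{for all }t\in T\setminus\{r\}\text{ and }\mathcal P(t)\subseteq W\subseteq\mathcal P, \tag{2}$$

$$y(\delta^-(p))\le x_p\qquad\text{for all }p\in\mathcal P. \tag{3}$$

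This is the projection of the LP relaxation of $({\rm SCP}^r_{arc^+})$ onto the path variables. Indeed, one contracts the path arcs as in [3, Lemma 3.10] and gives the arcs into the terminals, which have no cost, the value one. We write

$$z_r:=\min\{c^Tx\mid x\in Q_r\}.$$

### 3.1 Choice of the Root

We first show that the upper bounds on $x$ are no obstacle to scaling. The argument is the one behind the theorem of Lovász [8] on minimal digraphs with given rooted connectivities.

**Lemma 3.1.** *If $y\ge0$ satisfies (2), then some $\tilde y$ with $0\le\tilde y\le y$ satisfies (2) and $\tilde y(\delta^-(p))\le1$ for all $p$.*

*Proof.* Choose $\tilde y$ with minimum sum among the vectors between $0$ and $y$ that satisfy (2). The function $\rho(W):=\tilde y(\delta^-(W))$ is submodular.

Fix $p$. By minimality, each positive arc into $p$ enters a set $W$ for which (2) holds with equality. For such a set $W$ and any $X\subseteq\mathcal P$ with $\rho(X)\le1$, constraint (2) also applies to $X\cup W$. Therefore

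$$\rho(X\cap W)\le\rho(X)+\rho(W)-\rho(X\cup W)\le1.$$

By induction, the intersection of the sets chosen for the positive arcs into $p$ has $\rho$-value at most one. All these arcs enter the intersection. ∎

**Theorem 3.2.** *Let $r\in T$ and $x\in Q_r$. Then the vector with entries $\min\{1,\frac43x_p\}$ belongs to $Q_s$ for every $s\in T$. In particular, for all $r,s\in T$,*

$$z_s\ \le\ \min\Big\{c^Tx\ \Big|\ x\in\bigcap_{t\in T}Q_t\Big\}\ \le\ \tfrac43\,z_r .$$

*The factor 4/3 is attained with unit costs, $T=V$, and paths with two edges.*

*Proof.* Let $y$ satisfy (2) and (3) for the root $r$, and let $s\ne r$. Add a node $s$ and uncapacitated arcs $(p,s)$ for $p\in\mathcal P(s)$. By (2), there is a unit flow $f$ from $r$ to $s$ that respects the capacities $y$. Put

$$u_p:=f_{rp},\qquad v_p:=y_{rp}-f_{rp}$$

for $p\in\mathcal P(r)$, and $u_p:=v_p:=0$ otherwise. Then $u(\mathcal P)=1$.

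As in [4], we reverse the flow. On the digraph with root $s$, define the nonnegative values

$$y'_{sp}:=f_{ps},\qquad y'_{qp}:=y_{qp}-f_{qp}+f_{pq}.$$

For any $W\subseteq\mathcal P$, summing flow conservation over $W$ gives

$$y'(\delta^-(W))=u(W)+\sum_{q\in\mathcal P\setminus W,\ p\in W}y_{qp}=y(\delta^-(W))-v(W). \tag{4}$$

Thus reversal loses the capacity $v$, because the old root is not available as a transit node. We replace it by arcs between the paths through $r$. Obtain $y''$ from $y'$ by adding $u_qv_p$ on each arc $(q,p)$ with $q,p\in\mathcal P(r)$. This adds at most $v_p$ to the arcs into $p$. By (4), $y''$ satisfies (3).

Now let $W\supseteq\mathcal P(t)$ for some terminal $t\ne s$, and put

$$\alpha:=u(\mathcal P\setminus W),\qquad\beta:=v(W),\qquad\mu:=\min\{\alpha,\beta\}.$$

The first equation in (4) gives $y'(\delta^-(W))\ge1-\alpha$. If $t\ne r$, the second gives $y'(\delta^-(W))\ge1-\beta$. If $t=r$, then $\alpha=0$. In both cases $y'(\delta^-(W))\ge1-\mu$. The added values contribute $\alpha\beta$ to the cut, and hence

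$$y''(\delta^-(W))\ \ge\ 1-\mu+\mu^2\ \ge\ \tfrac34 .$$

So $\frac43y''$ satisfies (2) for the root $s$. Lemma 3.1 gives the first claim.

For tightness we use an example in the spirit of [3, Remark 3.9 and Example 4.10]. Take four terminals $h,t_1,t_2,t_3$ and the three paths $p_{ij}=(t_i,h,t_j)$, $i<j$, with unit costs. With root $h$, the value $\frac12$ on the three root arcs is feasible, so $z_h\le\frac32$. With root $t_1$, the cuts $\delta^-(\{p_{12},p_{23}\})$ and $\delta^-(\{p_{13},p_{23}\})$ have no arc in common. By (2) and (3), $z_{t_1}\ge2$. ∎

### 3.2 Comparison with the Steiner Partition Inequalities

Let $z_{\rm part}$ be the minimum of $c^Tx$ over all $x\in[0,1]^{\mathcal P}$ that satisfy every inequality (1). Let $z_{\rm cut}$ be the corresponding bound for $k=2$, i.e., the LP bound of the undirected cut formulation. By [3, Theorem 4.7], we have $z_{\rm cut}\le z_{\rm part}\le z_r$.

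Example 4.10 of [3] exhibits an inequality of $Q_r$ that is not of the form (1). The following construction shows that such inequalities can close a gap of almost two on which the inequalities (1) have no effect. Its smallest case resembles the butterfly network of network coding [1].

**Theorem 3.3.** *For every $n\ge3$ there is an instance with $n$ terminals, unit costs, and optimal value $n-1$ such that*

$$z_{\rm cut}=z_{\rm part}=\frac n2\qquad\text{and}\qquad z_r=n-1\quad\text{for every root }r.$$

*Proof.* The terminals are $t_0,\dots,t_{n-1}$. For each pair $\{i,j\}\subseteq\{1,\dots,n-1\}$, introduce a nonterminal node $v_{ij}$ and the path $p_{ij}=(t_i,v_{ij},t_j)$. For each $i\ge1$, introduce a path $p_{0i}$ through $t_0$, $t_i$, and all nodes $v_{ij}$ with $j\notin\{0,i\}$.

Every path contains exactly two terminals, and two paths with a common node also have a common terminal. For any root $r$, the cuts $\delta^-(\mathcal P(t))$, $t\ne r$, are therefore pairwise disjoint. By (2) and (3), $z_r\ge n-1$. The $n-1$ paths $p_{0i}$ form a solution, so equality holds.

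Adding the undirected cut constraints of the single terminals gives $z_{\rm cut}\ge n/2$. It remains to show that the vector with all entries $1/(n-1)$, which has cost $n/2$, satisfies every inequality (1).

Call $t_0$ the *origin* of $p_{0i}$, and call $v_{ij}$ the origin of $p_{ij}$. A path *enters* a class if it meets the class and its origin lies outside. Each path $p$ enters exactly $a_p$ classes.

Consider one of the $k-1$ classes not containing $t_0$, and let $t_i$ be a terminal in it. This class is entered by $p_{0i}$. For each $j\notin\{0,i\}$, it is entered by $p_{0j}$ if it contains $v_{ij}$, and by $p_{ij}$ otherwise. These are $n-1$ different paths. Summing over the classes gives

$$\sum_{p\in\mathcal P}a_p\ge(k-1)(n-1),$$

as required. ∎

We do not know whether the factor two is the worst case, i.e., whether $z_r\le2z_{\rm part}$ holds for every instance.
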